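\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pnorm}[1]{\norm{#1}_{P_X}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Mult}{\operatorname{Mult}}
\title{Generalized Deep Regression for Repeated Measurements\\ with Unspecified Dependence and Shared Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider deep estimation of a marginal mean from $n$ independent units when no model is available for the dependence inside a unit. Existing oracle inequalities assume that the measurements are conditionally independent given a random function and that all covariates are drawn afresh at each measurement. We prove a weighted oracle inequality that needs neither assumption and contains that of Li (2026) as a special case. With $m$ independently located measurements per unit and bounded responses, a class of entropy $H$ has stochastic error of order $1/n+H/(nm)$ under every form of within-unit response dependence. Shared or time-varying unit covariates add one term, the entropy of the sections of the class divided by $n$. For such covariates we determine the minimax rate over compositional H\"older classes up to constants. A ReLU network attains it up to a factor $(\log n)^3$, uniformly in $m$, when the connections downstream of these covariates have their own sparsity budget. We also obtain nearly matching bounds when each unit is observed on its own lower-dimensional set.
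\end{abstract}

\section{Introduction}

Measurements on one unit are usually related in several ways at once. A symptom at one clinic visit affects the next visit, animals in a litter compete for food, and the genotype of a patient enters every row of that patient's record. The units may well be independent, but the joint law inside a unit is seldom known. One would like to estimate the marginal mean of a binary, count, or continuous response without specifying that law, and still benefit from the repeated measurements.

Classical methods go a long way toward this goal. Generalized estimating equations remain valid under a misspecified working correlation \citep{liang}. For splines and kernels, the transition between sparse and dense sampling is well understood \citep{cai,zhang}, and smoothers can include unit-level covariates \citep{jiang}. \citet{shimizu} treats kernel regression with growing clusters and finds an additional variance term governed by the number of cluster-level covariates. Such smoothers are linear in the responses, so their mean squared error involves the response dependence only through covariances.

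Deep ReLU networks can exploit compositional structure \citep{sh}, and for independent data they attain the H\"older minimax rate without logarithmic loss \citep{ou,nagler}. A fitted network is not linear in the responses, however, and its analysis needs deviation bounds that are uniform over a large class. Regarding each unit as one observation gives such bounds under any dependence. For $n$ units and a class of entropy $H$, the resulting error is $H/n$, which does not improve with the number $m$ of measurements per unit.

Two recent papers do obtain an improvement. \citet{yan} treat least squares, and \citet{li} treats generalized losses and unequal cluster sizes. For balanced data, Theorem~4.1 of \citet{li} gives the stochastic error $1/n+H/(nm)$. An extension of the least-squares theory to covariate shift is due to \citet{wang}. These papers assume a latent random function for each unit, given which the measurements are independent, with covariates drawn from one fixed law. Two responses of a unit then have nonnegative covariance, and carry-over from one visit to the next is excluded. \citet{li} also points out that scheduled visits, shared covariates, and informative visits lie outside the model.

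We prove an oracle inequality that covers these situations and reduces to that of \citet{li} in the random-function model. It has two main consequences. First, the latent function is unnecessary. If the covariates are independent and the responses are bounded, the error $1/n+H/(nm)$ holds for every joint law with the correct marginal mean. Second, shared covariates change both the rate and the appropriate network. If $d_Z$ of the $d$ covariates belong to the unit, the minimax rate for a $\beta$-H\"older target is
\[
 n^{-2\beta/(2\beta+d_Z)}+(nm)^{-2\beta/(2\beta+d)}.
\]
These exponents agree with what the kernel variance of \citet{shimizu} suggests. We establish the corresponding rate for compositional classes, allow arbitrary covariate trajectories, and give a network class that attains it up to logarithms. A network constrained only in total size can be inconsistent here.

The proof studies how much the conditional mean of the fitted function moves when one unit is revealed. These movements satisfy both a Bessel inequality and an information inequality. The information inequality lets us pass from the observed locations to the underlying design law, and the Bessel inequality finishes the bound. The tools are the projection of \citet{hajek}, the information method of \citet{xu} in the per-sample form of \citet{bu}, and the contraction argument for mixtures of \citet{meir}. The passage from a sparse sample to its underlying law is similar in spirit to the transference principle of \citet{green}.

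Section~\ref{sec:model} states the model and Section~\ref{sec:estimator} the estimator. Section~\ref{sec:bounds} contains the upper and lower bounds. All proofs are in the appendix.

\paragraph{Notation.}
For a measure $\nu$ we write $\nu(g)=\int g\,d\nu$, and $\pnorm{g}^2=P_X(g^2)$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on the sample sizes. The values of $c$ and $C$ can differ between occurrences, and $\KL$ is the Kullback--Leibler divergence.

\section{Model and marginal target}\label{sec:model}

\subsection{Observations, marginal mean and loss}
Unit $i=1,\ldots,n$ contributes pairs $(X_{ij},Y_{ij})$, $j=1,\ldots,m_i$, with $X_{ij}\in\cX=[0,1]^d$. The $m_i$ are nonrandom and $N=\sum_im_i$. Let $\cA_i$ be the $\sigma$-field of all observed and latent variables of unit $i$. We assume that $\cA_1,\ldots,\cA_n$ are independent and that, for all $i$ and $j$,
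\begin{equation}\label{eq:model}
 \frac1{m_i}\sum_{l=1}^{m_i}\PP(X_{il}\in\cdot)=P_X,\qquad
 \E(Y_{ij}\mid X_{ij})=\mu_0(X_{ij}),\qquad \mu_0=b'\circ f_0 .
\end{equation}
The loss of a link-scale value $v$ is $b(v)-yv$. The logistic, Poisson, and squared-error losses have $b(v)=\log(1+e^v)$, $e^v$, and $v^2/2$. Note that \eqref{eq:model} conditions on the current covariate only.

\subsection{Regularity conditions}
\begin{assumption}[Responses]\label{ass:response}
We have $\norm{f_0}_\infty\le F$, and $b$ is twice continuously differentiable with $0<\kappa_-\le b''\le\kappa_+$ on $[-F,F]$. There is an $\cA_i$-measurable decomposition
\[
 Y_{ij}-\mu_0(X_{ij})=U_{ij}+e_{ij}+\zeta_{ij}
\]
in which $|U_{ij}|\le C_U$, $\E(U_{ij}\mid X_{ij})=0$, $\E U_{ij}^2\le\tau^2$, and $\E|\zeta_{ij}|\le\zeta$. The conditional law of $(e_{ij})_j$ given the covariates of the unit satisfies
\begin{equation}\label{eq:mgf}
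 \E\Bigl\{\exp\Bigl(\sum_j\lambda_je_{ij}\Bigr)\Bigm|X_{i1},\ldots,X_{im_i}\Bigr\}
 \le\exp\Bigl(\sigma^2\sum_j\lambda_j^2\Bigr)
 \quad\text{whenever }\max_j|\lambda_j|\le1/K_e ,
\end{equation}
where $\sigma,K_e>0$.
\end{assumption}

Nothing is assumed about the joint law of $U_{i1},\ldots,U_{im_i}$, which may depend on the entire design of the unit. Bounded responses therefore always have such a decomposition, with $e_{ij}=\zeta_{ij}=0$.

For unbounded responses, let $M_{ij}$ be the mean of $Y_{ij}$ given the covariates, the random effects, and the earlier responses of unit $i$. Suppose that $M_{ij}$ is bounded and that, under the same conditioning, $e_{ij}=Y_{ij}-M_{ij}$ has $k$th absolute moment at most $k!\,\sigma^2(K_e/2)^{k-2}/2$ for $k\ge2$. Expanding the exponential and conditioning successively gives \eqref{eq:mgf}, so we may take $U_{ij}=M_{ij}-\mu_0(X_{ij})$ and $\zeta=0$. This covers Poisson transition models with bounded intensity. The model of \citet{li} is the case $M_{ij}=M_i(X_{ij})$, with $M_i$ a random function independent of the design. The remainder $\zeta_{ij}$ is used only for truncation.

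\subsection{Within-unit designs}
\begin{assumption}[Design]\label{ass:design}
The covariates $X_{i1},\ldots,X_{im_i}$ are independent given an $\cA_i$-measurable random element $\Lambda_i$. Put $\nu_i=m_i^{-1}\sum_j\PP(X_{ij}\in\cdot\mid\Lambda_i)$. For a Borel map $\pi$ from $\cX$ to a Euclidean space and a number $D\ge1$,
\[
 \nu_i\circ\pi^{-1}\le D\,P_X\circ\pi^{-1}\qquad\text{almost surely, for every }i.
\]
\end{assumption}

Thus $\pi(x)$ is the part of the covariate over which every unit spreads its measurements. Every design admits such a description: let $\Lambda_i$ consist of all covariates of the unit, let $\pi$ be constant, and take $D=1$. The following descriptions give better bounds.

\begin{enumerate}
\item \emph{Independent locations or scheduled visits.} Take $\Lambda_i$ trivial, $\pi(x)=x$, and $D=1$. For a common fixed schedule, $P_X$ is uniform on the scheduled points, and error is measured there.
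\item \emph{Informative visits.} A latent $\Lambda_i$ affects both the responses and the visit law, and $d\nu_i/dP_X\le D$. Take $\pi(x)=x$. The target $\mu_0$ is then the mean among observed visits.
\item \emph{Shared covariates.} Let $X_{ij}=(Z_i(T_{ij}),T_{ij})$, where $Z_i$ is any jointly measurable process and the $T_{ij}$ are independent of it and of each other. Take $\Lambda_i=Z_i$, $\pi(z,t)=t$, and $D=1$. Constant coordinates of $Z_i$ are baseline covariates. Informative times are allowed with $D>1$.
\end{enumerate}

\section{Network estimator}\label{sec:estimator}

\subsection{The network class}
Write $x=(z,t)$ with $z\in[0,1]^{d_Z}$ and $1\le d_Z<d$. We use feedforward networks with activation $\varrho(v)=\max(v,0)$ and an affine output that is clipped to $[-F,F]$. Call a node \emph{exposed} if it is a coordinate of $z$ or receives a nonzero weight from an exposed node. For integers $L,s_Z\ge1$ and $s\ge d$, the class $\cF(L,s,s_Z)$ consists of the networks with
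\begin{itemize}
\item at most $L$ hidden layers, each of width at most $s$;
\item at most $s$ nonzero weights and biases, each bounded by $s$ in absolute value;
\item at most $s_Z$ nonzero weights leaving exposed nodes.
\end{itemize}
The first two conditions describe an ordinary sparse network. The third allows a large network in $t$ to feed a small network in $z$. The positions of the nonzero weights are not prescribed.

\subsection{Weighted empirical risk minimization}
Let $\cF$ be any nonempty class of Borel functions $\cX\to[-F,F]$ that is separable in the uniform norm. Fix weights $q_i\ge0$ summing to one, and put $w_{ij}=q_i/m_i$. As in \citet{li}, $\widehat f$ is a measurable element of $\cF$ such that
\begin{equation}\label{eq:erm}
 \widehat L_q(\widehat f)\le\inf_{f\in\cF}\widehat L_q(f)+\Delta,\qquad
 \widehat L_q(f)=\sum_{i,j}w_{ij}\{b(f(X_{ij}))-Y_{ij}f(X_{ij})\},
\end{equation}
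with optimization error $\Delta\ge0$. We estimate $\mu_0$ by $\widehat\mu=b'\circ\widehat f$.

\subsection{Class complexity and weights}
For $E\subset\cX$, let $\mathcal N(\varepsilon,E)$ be the least number of Borel functions $\cX\to[-F,F]$ needed to approximate every member of $\cF$ within $\varepsilon$ uniformly on $E$. The entropy and the \emph{sectional entropy} of $\cF$ are
\[
 H(\varepsilon)=\log\mathcal N(\varepsilon,\cX),\qquad
 H_\pi(\varepsilon)=\sup_t\log\mathcal N(\varepsilon,\pi^{-1}\{t\}).
\]
The supremum runs over fibers $\pi^{-1}\{t\}$ with at least two points, and $H_\pi=0$ if $\pi$ is injective. Always $H_\pi\le H$. When $\pi(z,t)=t$, the quantity $H_\pi$ measures the sections $f(\cdot,t)$. The weights enter through
\[
 A_q=\sum_iq_i^2,\qquad q_{\max}=\max_iq_i,\qquad w_q=\max_iq_i/m_i .
\]
In the \emph{balanced} case, $m_i=m$ and $q_i=1/n$, these equal $1/n$, $1/n$, and $1/N$.

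\section{Estimation bounds}\label{sec:bounds}

\subsection{Oracle inequality}
\begin{theorem}[Oracle inequality under unspecified dependence]\label{thm:oracle}
Let \eqref{eq:model} and Assumptions~\ref{ass:response} and \ref{ass:design} hold. For $0<\varepsilon\le1$, the estimator \eqref{eq:erm} satisfies
\begin{align}
 \E\pnorm{\widehat f-f_0}^2\le C\Bigl[&\inf_{f\in\cF}\pnorm{f-f_0}^2+(D\tau^2+D-1)A_q\notag\\
 &+(1+C_U^2)\{Dq_{\max}H_\pi(\varepsilon)+w_qH(\varepsilon)+\varepsilon\}+\zeta+\E\Delta\Bigr],\label{eq:oracle}
\end{align}
and so does $\E\pnorm{\widehat\mu-\mu_0}^2$. The constant $C$ depends only on $F$, $\kappa_\pm$, $\sigma$, and $K_e$.
\end{theorem}

In the model of \citet{li} we have $D=1$ and $H_\pi=\zeta=0$. The stochastic terms become $\tau^2A_q+w_qH(\varepsilon)$, which gives Theorem~4.1 of that paper for all weights and cluster sizes. In general, the full entropy is charged at the weight of one measurement, and only the sectional entropy is charged at the weight of one unit. The criterion \eqref{eq:erm} does not involve $\Lambda_i$, $\pi$, or $D$, so the bound may be minimized over all descriptions of the design.

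\subsection{Arbitrarily dependent responses}
\begin{corollary}[Marginal conditions suffice]\label{cor:marginal}
Let \eqref{eq:model} hold, with $f_0$ and $b$ as in Assumption~\ref{ass:response}, and let the covariates within each unit be independent. If $|Y_{ij}|\le K_Y$, then
\[
 \E\pnorm{\widehat\mu-\mu_0}^2\le C\Bigl[\inf_{f\in\cF}\pnorm{f-f_0}^2+A_q+w_qH(\varepsilon)+\varepsilon+\E\Delta\Bigr].
\]
If only $\E\exp(|Y_{ij}|/K_Y)\le2$ and $n\ge2$, the same holds with $w_qH(\varepsilon)+\varepsilon$ multiplied by $(\log n)^2$. In both cases $C$ depends only on $F$, $\kappa_\pm$, and $K_Y$.
\end{corollary}

The first bound loses no logarithm. To illustrate, \citet{nagler} shows that networks of fixed width, depth $O(L)$, and bounded parameters approximate a $\beta$-H\"older ball uniformly within $O(L^{-2\beta/d})$. Their entropy is $O(L^2+L\log(1/\varepsilon))$ by \citet[Theorem~2.1]{ou}. For balanced binary data, an exact minimizer with $L\asymp N^{d/(4\beta+2d)}$ therefore has risk $O(n^{-1}+N^{-2\beta/(2\beta+d)})$ under every response dependence. This matches the lower bound that \citet[Theorem~4.5]{li} proves in the random-function model. We do not know whether the factor $(\log n)^2$ in the second bound is needed.

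\subsection{ReLU rates with shared covariates}
From now on the data are balanced, $n\ge2$, $\zeta=0$, and the other constants of Assumption~\ref{ass:response} are fixed. The ball $\mathcal H_k^\beta(R)$ contains the functions on $[0,1]^k$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $R$, those of top order being H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$.

Let $\cC$ be the class of functions
\[
 f=g_J\circ\cdots\circ g_0,\qquad \norm f_\infty\le F,
\]
of the following form. The map $g_u$ is defined on $[0,1]^{d_u}$, with $d_0=d$. It takes values in $[0,1]^{d_{u+1}}$ for $u<J$, and $g_J$ is real valued. Every coordinate of $g_u$ is a function of at most $k_u$ arguments and lies in the corresponding ball with smoothness $\beta_u$ and radius $R$. The coordinates of $z$ are called exposed, and so is any coordinate of any $g_u$ that has an exposed argument. Every coordinate of $g_u$ has at most $a_u$ exposed arguments, where $1\le a_u\le k_u$. Which arguments are used is unknown. With $a_u=k_u$ this is the composition model of \citet{sh}, with intermediate domains rescaled to unit cubes. Put
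\begin{equation}\label{eq:delta}
 \beta_u^*=\beta_u\prod_{v>u}(\beta_v\wedge1),\qquad
 \delta_{n,m}^2=\max_{0\le u\le J}\max\Bigl\{n^{-\frac{2\beta_u^*}{2\beta_u^*+a_u}},\ (nm)^{-\frac{2\beta_u^*}{2\beta_u^*+k_u}}\Bigr\}.
\end{equation}

\begin{corollary}[Shared covariates]\label{cor:shared}
Let Assumption~\ref{ass:design} hold with $\pi(z,t)=t$ and fixed $D$. The following bounds are uniform over $f_0\in\cC$ and $m\ge1$.
\begin{enumerate}
\item[(a)] Take $\cF=\cF(L,s,s_Z)$, where, with sufficiently large constants,
\[
 L\asymp\log n,\qquad s\asymp\max_u\delta_{n,m}^{-k_u/\beta_u^*}\log n,\qquad
 s_Z\asymp\max_u\delta_{n,m}^{-a_u/\beta_u^*}\log n .
\]
Then $\E\pnorm{\widehat\mu-\mu_0}^2\lesssim\delta_{n,m}^2(\log n)^3+\E\Delta$.
\item[(b)] The rate $\delta_{n,m}^2(\log n)^3$ is also attained without knowledge of $J$, $d_u$, $\beta_u$, $k_u$, $a_u$, or $R$, by selecting $(L,s,s_Z)$ on held-out units.
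\item[(c)] There is a finite class $\cF$ whose exact minimizer satisfies $\E\pnorm{\widehat\mu-\mu_0}^2\lesssim\delta_{n,m}^2$.
\end{enumerate}
\end{corollary}

The class in (c) is not a network class; it serves to identify the minimax rate. The H\"older rate in the introduction is the case $J=0$, $k_0=d$, $a_0=d_Z$. For the time-varying additive model $\sum_lg_l(z_l,t)$ with scalar $t$ and $\beta$-smooth components, $\delta_{n,m}^2$ is of order $n^{-2\beta/(2\beta+1)}+(nm)^{-2\beta/(2\beta+2)}$ for every fixed $d_Z$.

The budget $s_Z$ prevents the network from using $z$ to recognize individual units. Suppose that $Z_i$ is a uniform baseline covariate and $Y_{ij}=V_i$ is an independent random sign. Use squared loss with $F=1$, so that $f_0=0$. With probability at least $1-1/n$, the first coordinates of the $Z_i$ are $n^{-3}$ apart. The piecewise linear interpolant of the $V_i$ in that coordinate, extended by constants, is then a network with $O(n)$ parameters of size $O(n^3)$. It minimizes the empirical loss exactly, and its integrated squared error is at least $1/3$. When $m$ is a large enough power of $n$, this network belongs to $\cF(L,s,s)$ at the size $s\asymp N^{d/(2\beta+d)}\log N$ that is appropriate for independent locations.

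\subsection{Designs of lower dimension}
A unit may also be confined to its own curve or surface, with no fixed coordinate being shared. For $0\le\gamma\le d$, suppose that the covariates are independent given $\Lambda_i$ and that, almost surely,
\begin{equation}\label{eq:dimension}
 \nu_i(Q)\le C_0h^{\gamma-d}P_X(Q)\qquad\text{for every dyadic cube $Q$ of side $h$.}
\end{equation}
Dyadic cubes of a given side are understood to partition $\cX$. For uniform $P_X$ the condition reads $\nu_i(Q)\le C_0h^\gamma$, as for a regular $\gamma$-dimensional surface. Put
\[
 \delta_\gamma^2=\max\{n^{-2\beta/(2\beta+d-\gamma)},\ (nm)^{-2\beta/(2\beta+d)}\}.
\]

\begin{corollary}[Dimension of the unit design]\label{cor:dimension}
There is a class of ReLU networks with fixed hidden layers such that, under \eqref{eq:dimension} and for $f_0\in\mathcal H_d^\beta(R)$,
$\E\pnorm{\widehat\mu-\mu_0}^2\lesssim\delta_\gamma^2\log n+\E\Delta$.
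\end{corollary}

The familiar floor $1/n$ is thus the endpoint $\gamma=d$ of a family of between-unit rates.

\subsection{Lower bound}
Random-function responses are already least favorable. Given a design law with uniform $P_X$ and a class of targets, let $\mathfrak P$ contain the following distributions. The random functions $M_i$ are independent and identically distributed, are independent of the design, and satisfy $|M_i-b'(0)|\le1/4$. Their mean is $\mu_0=b'\circ f_0$, with $f_0$ in the class and $\norm{f_0}_\infty\le F$. Given the design and the $M_i$, the responses are independent with means $M_i(X_{ij})$. They are Bernoulli, Poisson, or unit-variance Gaussian, according to the loss.

\begin{theorem}[Lower bounds]\label{thm:lower}
For each of the three response families there is a constant $c>0$, independent of $n$ and $m$, with the following properties.
\begin{enumerate}
\item[(a)] Let $X_{ij}=(Z_i,T_{ij})$, with all $Z_i$ and $T_{ij}$ independent and uniform. Suppose that $R\ge1$ and that $a_u\le d_Z$, $k_u-a_u\le d-d_Z$, and $k_u\le\min_{v\le u}d_v$ for all $u$. For the class $\cC$,
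\[
 \inf_{\widetilde\mu}\sup_{\mathfrak P}\E\pnorm{\widetilde\mu-\mu_0}^2\ge c\,\delta_{n,m}^2 .
\]
\item[(b)] For all $n$ and $m$ there is a design satisfying \eqref{eq:dimension} with $C_0=1$ under which the same minimax risk for the class $\mathcal H_d^\beta(R)$ is at least $c\,\delta_\gamma^2$.
\end{enumerate}
\end{theorem}

The dimension conditions in (a) say that no component has more arguments than the inputs and the earlier layers can supply. They are analogous to the condition in the lower bound of \citet{sh}. Under these conditions, part (a) and Corollary~\ref{cor:shared}(c) show that $\delta_{n,m}^2$ is the minimax rate up to constants. The rate stays the same when the model is enlarged to the dependence, covariate trajectories, and informative times allowed in Section~\ref{sec:model}.

\appendix
\section*{Appendix}
\section{Unit projections and oracle inequality}

\subsection{Four lemmas}
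\begin{lemma}[Finite maxima]\label{lem:max}
Let $l$ range over a set of at most $e^H$ elements.
\begin{enumerate}
\item[(a)] If $c>0$ and $\E e^{W_l/c}\le1$ for every $l$, then $\E\max_lW_l\le cH$.
\item[(b)] If, for every $l$, the variables $(W_{lk})_k$ are independent with values in $[0,c]$, then $\E\max_l\sum_k(\E W_{lk}-2W_{lk})\le2cH$.
\end{enumerate}
\end{lemma}
\begin{proof}
Jensen's inequality gives $\E\max_lW_l\le c\log\sum_l\E e^{W_l/c}$, which is (a). Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\E e^{-W_{lk}/c}\le e^{-\E W_{lk}/(2c)}$. Multiply over $k$ and apply (a) with $2c$ in place of $c$.
\end{proof}

Let $\cG$ be a finite set of bounded measurable functions and $\rho_0$ a strictly positive probability vector on $\cG$. For a probability vector $\rho$ on $\cG$, write
\[
 h_\rho=\sum_{g\in\cG}\{\rho(g)-\rho_0(g)\}g .
\]

\begin{lemma}[Bessel and information inequalities]\label{lem:budget}
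Let $G$ be a random element of $\cG$ with law $\rho_0$, let $\rho_i$ be its conditional law given $\cA_i$, and put $h_i=h_{\rho_i}$. Then, for every $x$,
\[
 \sum_i\E h_i(x)^2\le\E G(x)^2,\qquad \sum_i\E\KL(\rho_i,\rho_0)\le\log|\cG| .
\]
\end{lemma}
\begin{proof}
The variables $h_i(x)=\E\{G(x)\mid\cA_i\}-\E G(x)$ are independent and centered, and $\E G(x)h_i(x)=\E h_i(x)^2$. Expanding $\E\{G(x)-\sum_ih_i(x)\}^2\ge0$ gives the first claim. By Jensen's inequality and independence of the $\rho_i$,
\[
 \sum_i\E\KL(\rho_i,\rho_0)=\E\log\prod_i\frac{\rho_i(G)}{\rho_0(G)}
 \le\log\sum_{g\in\cG}\prod_i\frac{\E\rho_i(g)}{\rho_0(g)}=\log|\cG| .\qedhere
\]
\end{proof}

The next lemma involves the covariates only. It is uniform in $\rho$, so it can be evaluated at a $\rho$ that depends on the responses in any way.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $X_1,\ldots,X_m$ be independent, with empirical measure $\widehat\nu$ and average law $\nu$. Suppose that $|g|\le M$ for $g\in\cG$ and that $\phi$ is $\ell$-Lipschitz. For $\eta>0$ and $c_\eta=4\ell^2/\eta+2\ell M$,
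\[
 \E\sup_\rho\Bigl[(\widehat\nu-\nu)\{\phi(h_\rho)\}-\eta\sum_g\rho(g)\nu(g^2)-\frac{c_\eta}m\KL(\rho,\rho_0)\Bigr]\le0 .
\]
\end{lemma}
\begin{proof}
Put $\lambda=(2\ell/\eta+M)^{-1}$ and
\[
 \Pi(\rho)=\lambda\sum_g\rho(g)\nu(g^2)+\frac{\KL(\rho,\rho_0)}{\lambda m}.
\]
The two subtracted terms in the lemma sum to at least $2\ell\,\Pi(\rho)$. Let $s_j$ be independent random signs. Symmetrize with an independent copy of each $X_j$, and assign half of the nonrandom penalty to each copy. The expectation is then at most
\[
 2\E\sup_\rho\Bigl[\frac1m\sum_js_j\phi\{h_\rho(X_j)\}-\ell\,\Pi(\rho)\Bigr].
\]
For bounded functions $A,v$ of $\rho$ and one random sign $s$,
\begin{align*}
 \E\sup_\rho[A(\rho)+s\phi\{v(\rho)\}]
 &\le\tfrac12\sup_{\rho,\rho'}[A(\rho)+A(\rho')+\ell|v(\rho)-v(\rho')|]\\
 &=\E\sup_\rho[A(\rho)+s\ell v(\rho)].
\end{align*}
Applying this to each $j$ in turn replaces $\phi(h_\rho)$ by $\ell h_\rho$. The part $\sum_g\rho_0(g)g$ of $h_\rho$ does not depend on $\rho$ and contributes a term of mean zero. With $W_g=\lambda\sum_js_jg(X_j)-\lambda^2m\nu(g^2)$, the bound becomes
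\[
 \frac{2\ell}{\lambda m}\E\sup_\rho\Bigl[\sum_g\rho(g)W_g-\KL(\rho,\rho_0)\Bigr]
 =\frac{2\ell}{\lambda m}\E\log\sum_g\rho_0(g)e^{W_g},
\]
by the Gibbs variational formula. Since $\lambda M\le1$ and $\cosh v\le1+v^2$ on $[-1,1]$, independence gives $\E e^{W_g}\le1$. Jensen's inequality shows that the last expectation is nonpositive.
\end{proof}

Let $P_\pi=P_X\circ\pi^{-1}$, and let $P_t$ be the conditional law of $X\sim P_X$ given $\pi(X)=t$.

\begin{lemma}[Disintegration]\label{lem:fiber}
Under Assumption~\ref{ass:design} there are measures $\nu_{i,t}$, measurable in $(\Lambda_i,t)$, with $\nu_i=\int\nu_{i,t}\,dP_\pi(t)$ almost surely. For $P_\pi$-almost every $t$, the measure $\nu_{i,t}$ is almost surely carried by $\pi^{-1}\{t\}$ and has mass at most $D$, and $\E\nu_{i,t}=P_t$.
\end{lemma}
\begin{proof}
Let $X^*$ be one of $X_{i1},\ldots,X_{im_i}$, chosen uniformly at random. The law of $(\Lambda_i,\pi(X^*))$ has a density $p_i\le D$ with respect to the product of its marginals. Let $\nu_{i,t}$ be $p_i(\Lambda_i,t)$ times a regular conditional law of $X^*$ given $\Lambda_i$ and $\pi(X^*)=t$. Integrating over $t$ gives the conditional law $\nu_i$ of $X^*$ given $\Lambda_i$. Integrating over $\Lambda_i$ gives a version of $P_t$, because $X^*\sim P_X$. The statement on the support follows from Fubini's theorem.
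\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
We may assume that $H=H(\varepsilon)$ is finite, and we write $H_\pi=H_\pi(\varepsilon)$ and $M=2F$. Units with $q_i=0$ are omitted from all sums. Let $\widetilde f$ be the first element of a minimal $\varepsilon$-net that is within $\varepsilon$ of $\widehat f$. Then $G=\widetilde f-f_0$ is bounded by $M$, and its support $\cG$ has at most $e^H$ elements. With $\widehat\nu_i=m_i^{-1}\sum_j\delta_{X_{ij}}$, define
\[
 \widehat r=\E\sum_iq_i\widehat\nu_i(G^2),\qquad
 \bar r=\E\sum_iq_i\nu_i(G^2),\qquad r=\E P_X(G^2).
\]

Below, $t$ is any value for which the conclusions of Lemma~\ref{lem:fiber} hold. Suppose its fiber has at least two points. Each value of $\widetilde f$ is within $\varepsilon$ of a member of $\cF$, so $G$ can be rounded to a random function $S$ such that
\begin{equation}\label{eq:S}
 S\text{ has at most }e^{H_\pi}\text{ values},\qquad |S|\le M,\qquad |S-G|\le2\varepsilon\text{ on }\pi^{-1}\{t\}.
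\end{equation}
In particular $|S^2-G^2|\le4M\varepsilon$ on the fiber. We always return from $S$ to $G$ before integrating over $t$, so $S$ need not be measurable in $t$.

\paragraph{Step 1: comparison of norms.}
Given $\Lambda_1,\ldots,\Lambda_n$, all covariates are independent. Lemma~\ref{lem:max}(b), applied conditionally to the variables $w_{ij}g(X_{ij})^2$, gives
\begin{equation}\label{eq:compare1}
 \bar r\le2\widehat r+2M^2w_qH .
\end{equation}
Suppose the fiber over $t$ is a single point $x$. The variable $p=\sum_iq_i\nu_{i,t}(\{x\})$ has mean one. Its variance is at most $(D-1)A_q$, since the masses are independent, have mean one, and lie in $[0,D]$. From $(1-p)G(x)^2\le G(x)^2/2+M^2(1-p)^2/2$ we obtain
\[
 \E P_t(G^2)\le2\E\sum_iq_i\nu_{i,t}(G^2)+M^2(D-1)A_q .
\]
For a larger fiber, apply Lemma~\ref{lem:max}(b) to $q_i\nu_{i,t}(g^2)\in[0,M^2Dq_{\max}]$, where $g$ ranges over the values of $S$. By \eqref{eq:S},
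\[
 \E P_t(G^2)\le2\E\sum_iq_i\nu_{i,t}(G^2)+2M^2Dq_{\max}H_\pi+12M\varepsilon .
\]
Integration over $t$ yields
\begin{equation}\label{eq:compare2}
 r\le2\bar r+M^2(D-1)A_q+2M^2Dq_{\max}H_\pi+12M\varepsilon .
\end{equation}

\paragraph{Step 2: the errors $e_{ij}$.}
Fix $\eta>0$ and put $\lambda=\min\{\eta/\sigma^2,1/(K_eM)\}$. Conditionally on all covariates, \eqref{eq:mgf} and independence of the units give, for each $g\in\cG$,
\[
 \E\exp\Bigl[\frac\lambda{w_q}\sum_{i,j}w_{ij}\{e_{ij}g(X_{ij})-\eta g(X_{ij})^2\}\Bigr]\le1 .
\]
Lemma~\ref{lem:max}(a) therefore implies
\begin{equation}\label{eq:e}
 \E\sum_{i,j}w_{ij}e_{ij}G(X_{ij})\le\eta\widehat r+w_qH/\lambda .
\end{equation}

\paragraph{Step 3: from the $U_{ij}$ to the design laws.}
Let $\rho_0$, $\rho_i$, and $h_i$ be as in Lemma~\ref{lem:budget}. Since $\E(U_{ij}\mid X_{ij})=0$, the variable $U_{ij}$ is orthogonal to every nonrandom bounded function of $X_{ij}$. Conditioning on $\cA_i$ thus gives
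\[
 \E\{U_{ij}G(X_{ij})\}=\E\{U_{ij}h_i(X_{ij})\}.
\]
Put $\alpha_i=Dq_i/(2\eta)$ and $\phi_i(v)=\max_{|u|\le C_U}(uv-\alpha_iu^2/2)$. This function is $C_U$-Lipschitz, and
\begin{equation}\label{eq:huber}
 U_{ij}v\le\alpha_iU_{ij}^2/2+\phi_i(v),\qquad 0\le q_i\phi_i(v)\le\eta v^2/D .
\end{equation}
The first inequality gives
\[
 \E\sum_{i,j}w_{ij}U_{ij}G(X_{ij})\le\frac{D\tau^2A_q}{4\eta}+\sum_iq_i\E\widehat\nu_i\{\phi_i(h_i)\}.
\]
Apply Lemma~\ref{lem:transfer} conditionally on $\Lambda_i$, with $\ell=C_U$ and the nonrandom vector $\rho_0$, and evaluate the supremum at $\rho_i$. Because $\nu_i$ is $\cA_i$-measurable, $\E\sum_g\rho_i(g)\nu_i(g^2)=\E\nu_i(G^2)$. Hence
\[
 \E\widehat\nu_i\{\phi_i(h_i)\}\le\E\nu_i\{\phi_i(h_i)\}+\eta\E\nu_i(G^2)+\frac{c_\eta}{m_i}\E\KL(\rho_i,\rho_0).
\]
We multiply by $q_i$, sum, and use the information inequality of Lemma~\ref{lem:budget}. With $\Phi(t)=\sum_iq_i\E\nu_{i,t}\{\phi_i(h_i)\}$, the result is
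\begin{equation}\label{eq:U}
 \E\sum_{i,j}w_{ij}U_{ij}G(X_{ij})\le\frac{D\tau^2A_q}{4\eta}+\eta\bar r+c_\eta w_qH+\int\Phi\,dP_\pi .
\end{equation}

\paragraph{Step 4: the bound on one fiber.}
If the fiber is $\{x\}$, then \eqref{eq:huber} and the Bessel inequality give
\[
 \Phi(t)\le\eta\sum_i\E h_i(x)^2\le\eta\E P_t(G^2).
\]
For a larger fiber, define $\rho_0^S$, $\rho_i^S$, and $h_i^S$ from $S$ in place of $G$. Then $|h_i-h_i^S|\le4\varepsilon$ on the fiber. Adjoin a point $\partial$ at which all values of $S$ vanish. Given $\cA_i$, draw $X'$ from $\nu_{i,t}/D$, placing the remaining mass at $\partial$. Off $\partial$, the unconditional law of $X'$ is $P_t/D$. Apply Lemma~\ref{lem:transfer} unconditionally to the single point $X'$, and evaluate the supremum at $\rho_i^S$. Since $\phi_i(0)=0$, multiplying by $D$ gives
\[
 \E\nu_{i,t}\{\phi_i(h_i^S)\}\le\E P_t\{\phi_i(h_i^S)\}+\eta\E P_t(S^2)+Dc_\eta\E\KL(\rho_i^S,\rho_0^S).
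\]
Now use \eqref{eq:huber} and both parts of Lemma~\ref{lem:budget} for $S$. The $q_i$-weighted sum of the right side is at most $2\eta\E P_t(S^2)+c_\eta Dq_{\max}H_\pi$. Returning to $G$ and integrating over fibers of both kinds, we find
\begin{equation}\label{eq:Phi}
 \int\Phi\,dP_\pi\le2\eta r+c_\eta Dq_{\max}H_\pi+(4C_U+8\eta M)\varepsilon .
\end{equation}

\paragraph{Step 5: the basic inequality.}
For $f\in\cF$ put $B_f=b(f)-b(f_0)-\mu_0(f-f_0)$. By Taylor's theorem, $B_f$ lies between $\kappa_-(f-f_0)^2/2$ and $\kappa_+(f-f_0)^2/2$. Moreover,
\[
 \widehat L_q(f)-\widehat L_q(f_0)=\sum_{i,j}w_{ij}\bigl[B_f(X_{ij})-\{Y_{ij}-\mu_0(X_{ij})\}(f-f_0)(X_{ij})\bigr].
\]
For nonrandom $f$ this has mean $P_X(B_f)$, by \eqref{eq:model}. A second-order expansion of \eqref{eq:mgf} at zero gives $\E e_{ij}^2\le2\sigma^2$. Take expectations in \eqref{eq:erm} and replace $\widehat f-f_0$ by $G$. For every $f\in\cF$,
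\begin{align*}
 \frac{\kappa_-}2\widehat r\le{}&\frac{\kappa_+}2\pnorm{f-f_0}^2+\E\sum_{i,j}w_{ij}(U_{ij}+e_{ij})G(X_{ij})\\
 &+(\kappa_-M+C_U+\sqrt2\sigma)\varepsilon+M\zeta+\E\Delta .
\end{align*}
Let $\mathcal E$ denote the expression in square brackets in \eqref{eq:oracle}. Insert \eqref{eq:e}, \eqref{eq:U}, and \eqref{eq:Phi}, take the infimum over $f$, and note that $c_\eta\le C_\eta(1+C_U^2)$. Then \eqref{eq:compare1} and \eqref{eq:compare2} give
\[
 \frac{\kappa_-}2\widehat r\le\eta(\widehat r+\bar r+2r)+C_\eta\mathcal E\le11\eta\widehat r+C_\eta'\mathcal E .
\]
The choice $\eta=\kappa_-/44$ yields $\widehat r\le C\mathcal E$, and hence $r\le C\mathcal E$. Finally, $\E\pnorm{\widehat f-f_0}^2\le r+2M\varepsilon$ and $|\widehat\mu-\mu_0|\le\kappa_+|\widehat f-f_0|$. \qed

\subsection{Proof of Corollary~\ref{cor:marginal}}
Take $\Lambda_i$ trivial, $\pi(x)=x$, $D=1$, and $e_{ij}=0$. For bounded responses let $U_{ij}=Y_{ij}-\mu_0(X_{ij})$, so that $C_U=2K_Y$ and $\tau=K_Y$ are admissible.

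In the second case put $c=2K_Y\log n$, $Y_{ij}'=Y_{ij}1(|Y_{ij}|\le c)$, and $U_{ij}=Y_{ij}'-\E(Y_{ij}'\mid X_{ij})$. Then $|U_{ij}|\le2c$ and $\E U_{ij}^2\le\E Y_{ij}^2\le4K_Y^2$. For $y\ge0$ we have $y1(y>c)\le2K_Ye^{y/K_Y-c/(2K_Y)}$. The remainder therefore satisfies $\E|\zeta_{ij}|\le8K_Y/n\le8K_YA_q$. Both claims now follow from Theorem~\ref{thm:oracle}. \qed

\section{Network entropy and approximation}

\subsection{Two entropy bounds}
\begin{lemma}\label{lem:entropy}
For $\cF=\cF(L,s,s_Z)$, $\pi(z,t)=t$, and $0<\varepsilon\le1$,
\[
 H(\varepsilon)\le Cs\{L\log s+\log(1/\varepsilon)\},\qquad
 H_\pi(\varepsilon)\le Cs_Z\{L\log s+\log(1/\varepsilon)\}.
\]
\end{lemma}
\begin{proof}
Put $\Gamma=(s+1)^2$. Consider networks with at most $L$ hidden layers, with widths and absolute weights at most $s$, with absolute biases at most $B\in[s,\Gamma^{L+2}]$, and with at most $s'\ge1$ nonzero parameters. By induction, the values in layer $l$ are bounded by $B\Gamma^l$. If each parameter moves by at most $\xi$, the largest change $\Delta_l$ in layer $l$ satisfies $\Delta_l\le\Gamma\Delta_{l-1}+\xi B\Gamma^l$. The output thus changes by at most $(L+1)\xi B\Gamma^{L+1}$. There are at most $L\{(L+1)\Gamma+1\}^{s'}$ choices of depth and support. Rounding the parameters to a grid of mesh $\xi=\varepsilon/\{(L+1)B\Gamma^{L+1}\}$ bounds the entropy by $Cs'\{L\log s+\log(1/\varepsilon)\}$. Taking $s'=B=s$ proves the first claim.

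For fixed $t$, every unexposed node is constant in $z$. Absorb these constants into the biases of the exposed nodes and of the output. The new biases are bounded by $s\Gamma^{L+1}\le\Gamma^{L+2}$. At most $s_Z$ weights remain. Each exposed hidden node receives one of them, so at most $s_Z+1$ biases remain. The second claim follows with $s'=2s_Z+1$.
\end{proof}

\subsection{Approximation with few exposed connections}
We use one external network result \citep[Lemma~A.2]{sh}. For each integer $p\ge1$ there is a ReLU network $\Mult:[0,1]^2\to[0,1]$ of width $6$ and depth $p+4$, with parameters bounded by one, such that $|\Mult(x,y)-xy|\le2^{-p}$. We replace it by $\min\{\Mult(x,y),x,y\}$. This costs a bounded number of nodes, preserves the error bound, and makes the output vanish when $xy=0$.

The following construction factors the local Taylor expansion of \citet{yarotsky} into a sum of products, as in the branch and trunk networks of \citet{lu}.

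\begin{lemma}\label{lem:approx}
Let $g\in\mathcal H_k^\beta(R)$, let $K\ge2$ be an integer, and let $a$ of the $k$ inputs be exposed. Some ReLU network approximates $g$ uniformly within $CK^{-\beta}$ and has depth $O(\log K)$, parameters of size $O(K)$, and $O(K^k\log K)$ nodes and nonzero parameters. Only $O(K^a\log K)$ of its nonzero weights leave exposed nodes.
\end{lemma}
\begin{proof}
For $\iota=(l,\alpha)\in\{0,\ldots,K\}^k\times\{0,\ldots,\lceil\beta\rceil-1\}^k$ let
\[
 \psi_\iota(x)=\prod_{j=1}^k(1-|Kx_j-l_j|)_+\,x_j^{\alpha_j}.
\]
The functions with $\alpha=0$ form a partition of unity. Only a bounded number of the $\psi_\iota$ are nonzero on any grid cube of side $1/K$. Expanding the Taylor polynomial of $g$ at $l/K$ into monomials gives coefficients $|c_\iota|\le C$ with $\norm{g-\sum_\iota c_\iota\psi_\iota}_\infty\le CK^{-\beta}$.

Each $\psi_\iota$ is a product of a bounded number of factors in $[0,1]$, and each factor is computed exactly by a bounded number of nodes. Iterating $\Mult$ with $2^{-p}\le K^{-\beta}$ gives a network $\widetilde\psi_\iota$ of size $O(\log K)$ with values in $[0,1]$. It is within $CK^{-\beta}$ of $\psi_\iota$ and vanishes wherever $\psi_\iota$ does. In particular,
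\begin{equation}\label{eq:linear}
 \Bigl\|g-\sum_\iota c_\iota\widetilde\psi_\iota\Bigr\|_\infty\le CK^{-\beta}.
\end{equation}

Now write $x=(x',x'')$, where $x'$ collects the exposed inputs. Then $\psi_\iota(x)=\psi_{\iota'}(x')\psi_{\iota''}(x'')$, with empty products equal to one. Build $\widetilde\psi_{\iota'}$ and $\widetilde\psi_{\iota''}$ as above, and form
\[
 v_{\iota'}(x'')=\sum_{\iota''}c_{\iota'\iota''}\widetilde\psi_{\iota''}(x'').
\]
These sums are bounded by a constant $C_1\ge1$. They use $O(K^k)$ further weights, none of which leaves an exposed node. The output is
\[
 C_1\sum_{\iota'}\bigl[\Mult\{\widetilde\psi_{\iota'},\varrho(v_{\iota'}/C_1)\}-\Mult\{\widetilde\psi_{\iota'},\varrho(-v_{\iota'}/C_1)\}\bigr].
\]
At any point only a bounded number of terms are nonzero, so the error is $O(K^{-\beta})$. Exposed hidden nodes occur only in the $O(K^a)$ networks $\widetilde\psi_{\iota'}$ and in the $O(K^a)$ final products. Depths are aligned by passing nonnegative values through identity nodes, which does not change these orders.
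\end{proof}

\subsection{Proof of Corollary~\ref{cor:shared}}
Write $\delta=\delta_{n,m}$. Definition \eqref{eq:delta} gives
\begin{equation}\label{eq:balance}
 \delta^{-k_u/\beta_u^*}\le N\delta^2,\qquad \delta^{-a_u/\beta_u^*}\le n\delta^2,\qquad 1/n\le\delta^2\le1 .
\end{equation}
Each $g_u$ is H\"older with exponent $\beta_u\wedge1$. If the maps $\widetilde g_u$ respect the intermediate cubes, induction and the subadditivity of powers at most one give
\begin{equation}\label{eq:propagate}
 \norm{\widetilde g_J\circ\cdots\circ\widetilde g_0-g_J\circ\cdots\circ g_0}_\infty
 \le C\sum_u\norm{\widetilde g_u-g_u}_\infty^{\beta_u^*/\beta_u}.
\end{equation}

(a) Apply Lemma~\ref{lem:approx} to each coordinate of $g_u$ with $K_u=\lceil2\delta^{-1/\beta_u^*}\rceil$, so that $\log K_u\lesssim\log n$. Clip intermediate outputs to $[0,1]$ by $y\mapsto\varrho\{1-\varrho(1-y)\}$, and stack the networks. An unexposed coordinate of the composition is computed by unexposed nodes. The result therefore belongs to $\cF(L,s,s_Z)$, and by \eqref{eq:propagate} it is within $C\delta$ of $f_0$. For $\varepsilon=1/n$, Lemma~\ref{lem:entropy} and \eqref{eq:balance} give
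\[
 H(\varepsilon)/N+H_\pi(\varepsilon)/n\lesssim\delta^2(\log n)^3 .
\]
Theorem~\ref{thm:oracle} proves the claim.

(b) On the first $\lfloor n/2\rfloor$ units, compute an exact minimizer for each $(L,s,s_Z)\in\{d,2d,4d,\ldots,2^nd\}^3$. Minimizers exist because each parameter set is a finite union of compact sets. Among these fits, minimize the loss on the remaining units. Conditionally on the first half, Theorem~\ref{thm:oracle} applies with $H_\pi\le H\le3\log(n+1)$. The risk is thus at most a constant times the smallest risk of a candidate, plus $C(\log n)/n$. For large $n$, some candidate satisfies the conditions of (a), since halving $n$ changes $\delta$ by a bounded factor. For bounded $n$ the claim is immediate from $\delta^2\ge1/n$.

(c) The uniform entropy of $\mathcal H_k^\beta(R)$ at resolution $\xi\le1$ is $O(\xi^{-k/\beta})$ \citep{kt}. There are finitely many argument patterns. By \eqref{eq:propagate} and \eqref{eq:balance}, $\cC$ therefore contains a $\delta$-net $\cC_\delta$ with $\log|\cC_\delta|\lesssim N\delta^2$.

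When $t$ is fixed, all unexposed coordinates become constants. Each exposed coordinate of $g_u$ becomes a $\beta_u$-H\"older function of at most $a_u$ arguments, with the same radius. The same calculation shows that $\{f(\cdot,t):f\in\cC,\ t\in[0,1]^{d-d_Z}\}$ contains a $\delta$-net $\mathcal S$ with $\log|\mathcal S|\lesssim n\delta^2$.

For $f\in\cC_\delta$, let $f^\sharp(\cdot,t)$ be the first member of $\mathcal S$ within $\delta$ of $f(\cdot,t)$. Since $f$ is uniformly continuous, $f^\sharp$ is Borel. The class $\cF=\{f^\sharp:f\in\cC_\delta\}$ approximates $\cC$ within $2\delta$. At every resolution it has $H\lesssim N\delta^2$ and $H_\pi\lesssim n\delta^2$. Apply Theorem~\ref{thm:oracle} with $\varepsilon=1/n$. \qed

\subsection{Proof of Corollary~\ref{cor:dimension}}
Let $K\ge2$ be a power of two with $K\asymp\delta_\gamma^{-1/\beta}$. Let $\cF$ consist of the clipped networks $\sum_\iota c_\iota\widetilde\psi_\iota$ with $k=d$ and $|c_\iota|\le C$. By \eqref{eq:linear}, the approximation error is $O(\delta_\gamma)$. Let $\pi(x)$ be the index of the dyadic cube of side $1/K$ that contains $x$. Assumption~\ref{ass:design} holds with $D=C_0K^{d-\gamma}$. There are $O(K^d)$ coefficients, and only a bounded number affect a given cube. Hence $H(1/n)\lesssim K^d\log n$ and $H_\pi(1/n)\lesssim\log n$. The stochastic terms in \eqref{eq:oracle} are of order at most
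\[
 (K^{d-\gamma}/n+K^d/N)\log n\lesssim\delta_\gamma^2\log n ,
\]
which proves the corollary. \qed

\section{Minimax lower bound}

Both parts use Assouad's method \citep{tsybakov}. The second submodel below localizes the two-point random intercept of \citet{li}.

\subsection{Two submodels}
\begin{lemma}\label{lem:assouad}
Let $E_1,\ldots,E_V$ partition $\cX$ into sets of volume $1/V$. Suppose $0\le f_*\le\kappa\delta$ with $\delta\le1$, and that the target class contains $f_\omega=f_*\sum_l\omega_l1_{E_l}$ for all $\omega\in\{0,1\}^V$. Assume one of the following:
\begin{enumerate}
\item[(A)] $N\delta^2\le V$;
\item[(B)] $n\delta^2\le V$, and almost surely all covariates of any one unit lie in the same $E_l$.
\end{enumerate}
If $\kappa$ is below a constant depending only on $F$ and the response family, the minimax risk over $\mathfrak P$ is at least $c\int f_*^2$.
\end{lemma}
\begin{proof}
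We may assume $f_*\not\equiv0$. Put $v=b'(f_*)-b'(0)$, so that $cf_*\le v\le Cf_*$. The marginal means are $\mu_\omega=b'(0)+v\sum_l\omega_l1_{E_l}$. Let $\omega$ and $\omega'$ differ only in coordinate $l$.

Under (A), take $M_i=\mu_\omega$. The responses are independent given the design, whose law does not depend on $\omega$. The divergence between the two data laws is thus at most $CN\int_{E_l}f_*^2\le C\kappa^2$.

Under (B), take
\[
 M_i=b'(0)+\frac v{4\norm v_\infty}\sum_l\xi_{il}1_{E_l},
\]
where the $\xi_{il}$ are independent signs with means $4\omega_l\norm v_\infty\le1/2$. Then $\E M_i=\mu_\omega$. Let $l(i)$ index the set visited by unit $i$; it is uniform on $\{1,\ldots,V\}$. The data arise from the design and the signs $\xi_{i,l(i)}$ through a kernel that does not depend on $\omega$. The divergence between signs with means $0$ and $\theta\le1/2$ is at most $2\theta^2$, in either order. By data processing, the divergence between the data laws is at most $Cn\kappa^2\delta^2/V\le C\kappa^2$.

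For small $\kappa$ all these laws belong to $\mathfrak P$, and Pinsker's inequality bounds the total variation distance between neighbors by $1/2$. Decode $\omega_l$ from an estimator by choosing the closer of the two means in $L_2(E_l)$. Averaged over $\omega$, the decoder errs with probability at least $1/4$. Each error forces a squared loss of at least $\frac14\int_{E_l}v^2$ on $E_l$. Summing over $l$ bounds the average risk below by $\frac1{16}\int v^2$.
\end{proof}

Fix a nonzero smooth $\chi:\mathbb R^k\to[0,1]$ with compact support in $(0,1)^k$. For $I\subset\{0,\ldots,K-1\}^k$, put
\[
 \chi_I(y)=K^{-\beta}\sum_{l\in I}\chi(Ky-l).
\]
The supports are disjoint, so derivatives of order $j$ are bounded by $C_jK^{j-\beta}$. For $j=\lceil\beta\rceil-1$, their increments over a distance $h$ are at most $CK^{j-\beta}\min(1,Kh)\le Ch^{\beta-j}$. Hence $\chi_I\in\mathcal H_k^\beta(C)$, uniformly in $K$ and $I$.

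\subsection{Proof of Theorem~\ref{thm:lower}}
(a) Fix $u$ and put $\theta=\beta_u^*/\beta_u$. Let $(k,n_0)$ be either $(k_u,N)$ or $(a_u,n)$. Choose a subvector $y$ of $x$ with $k$ coordinates, exactly $a_u$ of which come from $z$. The dimension conditions make this possible. Set
\[
 K=\lceil n_0^{1/(2\beta_u^*+k)}\rceil,\qquad \delta=K^{-\beta_u^*},\qquad V=K^k,
\]
so that $n_0\delta^2\le V$. Let $E_l$ be the set on which $y$ lies in the $l$th grid cube of side $1/K$.

With $\beta=\beta_u$ in the definition of $\chi_I$, consider the functions $\{\kappa^{1/\theta}\chi_I(y)\}^\theta$. For small $\kappa$ they belong to $\cC$. Indeed, the layers before $u$ copy $y$, layer $u$ computes $\kappa^{1/\theta}\chi_I$, and each later layer $v$ raises its first argument to the power $\beta_v\wedge1$. All unused coordinates are zero. These functions have the form $f_\omega$ of Lemma~\ref{lem:assouad}, with $\int f_*^2=\kappa^2\delta^2\int\chi^{2\theta}$.

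For $(k_u,N)$, condition (A) holds. For $(a_u,n)$, the vector $y$ is constant within each unit, so (B) holds. In both cases the risk is at least $c\,n_0^{-2\beta_u^*/(2\beta_u^*+k)}$. Maximizing over $u$ and the two cases proves (a).

(b) Let $K$ be the least power of two with $K^{2\beta+d-\gamma}\ge2^dn$, and let $K_0$ be the least power of two with $K_0^d\ge K^\gamma$. Then $K_0$ divides $K$. Each dyadic cube of side $1/K_0$ splits into $V=(K/K_0)^d\ge2^{-d}K^{d-\gamma}$ cubes of side $1/K$. Let $E_l$ be the union, over all the larger cubes, of the small cube in position $l$. Draw $\Lambda_i$ uniformly from $\{1,\ldots,V\}$, and then draw the $X_{ij}$ independently and uniformly from $E_{\Lambda_i}$. The law $P_X$ is uniform.

A dyadic cube $Q$ of side $h\ge1/K_0$ has $\nu_i(Q)=h^d\le h^\gamma$. If $h<1/K_0$, then
\[
 \nu_i(Q)\le K_0^{-d}\min\{1,(Kh)^d\}\le K^{-\gamma}(Kh)^\gamma=h^\gamma .
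\]
Thus \eqref{eq:dimension} holds with $C_0=1$. Take $k=d$, $\delta=K^{-\beta}$, and $f_*=\kappa\chi_I$, where $I$ is the full grid. Every $f_\omega$ lies in $\mathcal H_d^\beta(R)$ for small $\kappa$, and $n\delta^2\le V$. Case (B) gives the lower bound $c\,n^{-2\beta/(2\beta+d-\gamma)}$.

Finally, keep this design but place the bumps on the grid with $\lceil N^{1/(2\beta+d)}\rceil$ cubes per side, each cube forming its own set $E_l$. Case (A) gives the lower bound $c\,N^{-2\beta/(2\beta+d)}$. The larger of the two bounds is at least $c\,\delta_\gamma^2$. \qed

\end{document}
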